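# An Euler Theorem for Larger Windows: Realizability and Ambiguity of Random Co-occurrence Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequence graph of a text records how often each pair of words occurs within a window of size $w$. For $w=2$, Euler's theorem tells which weighted graphs arise in this way. For every fixed $w\ge3$, Khalife, Ponty and Bulteau showed that the question is NP-hard.

We prove that Euler's theorem nevertheless extends to every fixed window size for typical undirected loopless graphs with bounded weights. Almost every such graph that meets the obvious conditions on degrees and ends is the sequence graph of a text. We also determine its number of realizations up to a factor $e^{o(p)}$, where $p$ is the length of the text. Both results persist in sparse random graphs on $n$ vertices. For unit weights and $w\ge7$, they hold down to edge probability $n^{-1/(w-1)}(\log n)^C$, which is optimal up to the logarithmic factor. For $3\le w\le6$, they hold down to $n^{-1/6}(\log n)^C$.

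## 1 Introduction

Count-based language models such as GloVe [1] replace a text by a table of co-occurrences. Khalife, Ponty and Bulteau [2] view this table as a weighted graph and ask two inverse questions. Does a given graph come from a text? If it does, from how many?

For windows of size two, a text is an Eulerian trail. Existence is then decided by connectivity and degrees, and in the directed case the BEST theorem [3] gives the count. For larger windows, both weighted problems are NP-hard [2]. These hardness results concern specially built graphs, and they leave open what typical co-occurrence tables look like. The tables might obey many hidden constraints, or almost none.

We show that, above a certain density, a typical table obeys no constraint beyond the analogue of Euler's condition, and that its ambiguity is given by a formula of BEST type. For unit weights and $w\ge7$, we locate this density up to a polylogarithmic factor.

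### 1.1 Definitions and problem statement

Fix a window size $w\ge3$ and put $k=w-1$ and $V=[n]$. We study the undirected weighted variant, called GW in [2]. Graphs have no loops, and a graph $G$ is identified with its vector $(\pi_f)$ of nonnegative integer weights, indexed by pairs of vertices. Graphs can therefore be added and compared. Degrees are counted with weights, $|G|$ is the total weight, and a graph is *simple* if its weights are at most 1.

**Definition 1 (realization).** A *couple* of a sequence $x=x_1\dots x_p$ is a pair of positions $i<j\le i+k$. The *sequence graph* of $x$ has one edge $x_ix_j$ for each couple. We call $x$ a *realization* of this graph.

For $p\ge k$, the length is determined by the graph:
$$p=|G|/k+(k+1)/2 .$$
Each position lies in $2k$ couples, except near the two ends. This leads to the following condition, in which $K(\sigma)$ is the clique on a tuple $\sigma$.

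**Definition 2 ($w$-Eulerian).** A graph $G$ is *$w$-Eulerian* if there are $k$-tuples $\sigma,\tau$, each with distinct entries, such that $K(\sigma)+K(\tau)\le G$ and, for every vertex $v$,
$$\deg_G(v)+\sum_{i:\sigma_i=v}(k+1-i)+\sum_{i:\tau_i=v}i\equiv0\pmod{2k}.\tag{1}$$
A graph, or any integer vector on pairs, is *divisible* if all its degrees are multiples of $2k$.

If $G$ has a realization of length at least $2k$, then its first and last $k$ letters show that $G$ is $w$-Eulerian. For $k=1$, condition (1) is Euler's parity condition.

**Problem 1.** For which densities is a random $w$-Eulerian graph realizable, and how many realizations does it have?

### 1.2 Related work

The problems of realizability and ambiguity were introduced in [2], which treats their worst-case complexity. The same windows appear in the study of $k$-radius sequences [4, 5], where one seeks a short sequence covering every edge of a given graph at least once. In our problem every edge must be covered exactly as often as its weight prescribes, and no other pair may appear.

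The closest results come from design theory. Glock, Joos, Kühn and Osthus [6] proved that divisibility suffices for tight Euler tours in dense quasirandom hypergraphs. There each window uses one hyperedge, whereas here each new letter uses $k$ graph edges. Delcourt, Kelly and Postle [7] decomposed random regular graphs into copies of $K_r$, $r\ge4$, at density $n^{-1/(r+0.5)+\varepsilon}$, subject to divisibility. Taking $r=2k+1$ splits such a graph into many short cyclic sequences at density about $n^{-1/(2k+1.5)}$. We obtain a single sequence, at density about $n^{-1/k}$ when $k\ge6$. For recent work on fractional clique decompositions of random graphs, see [8, 9].

Our proof follows the absorption strategy [10], in the form developed by Delcourt and Postle [11] and in [7]. From these papers we take the use of one absorber for all possible remainders, fake edges, and density conditions for rooted gadgets. Lemma 6 is the decongestion lemma of Freedman and Hastings [12]. The coupling in Section 6 is in the spirit of [13], and Lemma 3 uses the entropy method of Radhakrishnan [14] and of Linial and Luria [15]. We prove everything we need, apart from standard tail bounds.

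### 1.3 Paper outline

Section 2 states the results. Section 3 treats the degree congruences and the two upper bounds. Sections 4, 5 and 6 provide an embedding lemma, an absorbing sequence and an approximate realization. Section 7 combines them.

## 2 Results overview

Put $\kappa=\max(k,6)$ and $L=\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

### 2.1 Realizability and number of realizations

**Theorem 1.** *For fixed $w\ge3$ and $W\ge1$ there is a constant $C$ with the following property. Let $G$ have independent, identically distributed weights in $\{0,\dots,W\}$, with mean $q$. Their law may depend on $n$, but must give probability at least $n^{-1/\kappa}L^C$ to each of the values 0 and 1. Conditioned on being $w$-Eulerian, $G$ is w.o.p. realizable, and its number of realizations is*
$$\frac{1}{\prod_f\pi_f!}\Big((1+o(1))\,n\,(q/e)^{k}\Big)^{p}.\tag{2}$$

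Uniform weights give the following special case.

**Corollary 1.** *Fix $w\ge3$ and $W\ge1$. All but a fraction $n^{-\omega(1)}$ of the $w$-Eulerian graphs on $[n]$ with weights at most $W$ are realizable and satisfy (2) with $q=W/2$.*

Definition 2 can be checked in polynomial time. So this NP-hard problem has a polynomial-time necessary test that is sufficient for almost all instances passing it.

### 2.2 The threshold for unit weights

**Theorem 2.** *Fix $w\ge3$ and $0<\varepsilon<1$, and let $L^2/n\le q\le(e-\varepsilon)n^{-1/k}$. Conditioned on being $w$-Eulerian, the random graph $G(n,q)$ w.o.p. has no realization.*

For $w\ge7$ we have $\kappa=k$, and the two theorems match up to a polylogarithmic factor.

**Table 1.** Realizations of $G(n,q)$ conditioned on being $w$-Eulerian, for $w\ge7$.

| Edge probability | Realizable | Number of realizations |
|---|---|---|
| $L^2/n\le q\le(e-\varepsilon)n^{-1/k}$ | no | $0$ |
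| $n^{-1/k}L^C\le q\le1/2$ | yes | $((1+o(1))\,n(q/e)^k)^p$ |

### 2.3 Strategy and conventions

We split $G$ at random into parts, each containing a small reserve of edges. In each part we build a sequence that can take in any divisible subgraph of the reserve, using transpositions of adjacent letters and insertions of single letters. We cover almost all other edges of the part by short random texts. We then join these pieces using the reserve of the *next* part, which is still random at that point. Finally, the unused reserve edges are absorbed.

Put $d=n^{1-1/\kappa}$. A graph is *thin* if its maximum degree is at most $n^{1-1/(2\kappa)}$. The random graph $G_\Phi(\rho)$ contains each pair outside $\Phi$ independently with probability $\rho$. We use Chernoff bounds for bounded independent terms, for sampling without replacement, and for indicators with bounded conditional probabilities. Isolated vertices are ignored in intermediate constructions.

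## 3 Congruences and upper bounds

### 3.1 Degrees modulo $2k$

**Lemma 1.** *Let $\Phi$ consist of $O(1)$ pairs, let $Z\sim G_\Phi(\rho)$ with $\rho\ge L^2/n$, and let $S$ be a uniformly random subgraph of $Z$. There is $\xi(Z)\ge0$ with $\mathbb E\xi=n^{-\omega(1)}$ such that every $y\in\mathbb Z_{2k}^V$ with even sum satisfies*
$$\big|(2k)^n\Pr(\deg_S\equiv y\mid Z)-2\big|\le\xi(Z).$$

*Proof.* With $\zeta=e^{\pi\mathrm i/k}$, Fourier inversion gives
$$(2k)^n\Pr(\deg_S\equiv y\mid Z)=\sum_{\chi\in\mathbb Z_{2k}^V}\zeta^{-\chi\cdot y}\prod_{uv\in Z}\frac{1+\zeta^{\chi_u+\chi_v}}2 .$$
The constant vectors $0$ and $k$ contribute 1 each. Let $\xi$ be the sum of the moduli of the other terms. If $m$ pairs outside $\Phi$ have $\chi_u+\chi_v\ne0$, then the term of $\chi$ has expected modulus at most $e^{-\Omega(\rho m)}$.

Let $a$ be a most frequent value of $\chi$, taken at $n-s$ vertices. If $2a\ne0$, then $m=\Omega(n^2)$, and there are at most $(2k)^n$ such vectors. If $2a=0$ and $s\ge1$, then $m=\Omega(sn)$, and there are at most $2(2kn)^s$ such vectors. Summing proves the lemma. ∎

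### 3.2 Sparse graphs are not realizable

*Proof of Theorem 2.* Fix disjoint tuples $\sigma,\tau$. Outside their cliques, $G(n,q)$ is a uniformly random subgraph of a random graph of density $2q$. By Lemma 1, it is $w$-Eulerian with probability at least $q^{k^2}(2k)^{-n}$.

Choose $\varepsilon'>0$ with $(1+\varepsilon')\log(e-\varepsilon)<1$. The probability of having more than $(1+\varepsilon')q\binom n2$ edges is $e^{-\Omega(qn^2)}$. At most $n^{m/k+k}$ graphs with $m$ edges are realizable. For each $m\le(1+\varepsilon')q\binom n2$, their total probability is at most
$$n^k(n^{1/k}q)^m(1-q)^{\binom n2-m}\le e^{-\Omega(qn^2)}.$$
Since $qn^2\ge nL^2$, these bounds survive the conditioning. ∎

### 3.3 An upper bound on the number of realizations

**Lemma 2.** *Let $G$ have weights at most $W$. Call a realization, together with an assignment of its couples to distinct parallel edges with the right ends, a* tour. *Each realization gives exactly $\prod_f\pi_f!$ tours.*

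*Proof.* The $\pi_f$ couples that realize $f$ can be assigned to its $\pi_f$ parallel edges in any order, as in the case $w=2$ in [2]. ∎

**Lemma 3.** *Let $G$ have weights at most $W$ and $|G|\ge n$. Suppose that $\lambda\ge L^3$ and $\sum_v\prod_{i=1}^k\pi_{u_iv}\le\lambda$ for all distinct $u_1,\dots,u_k$. Then $G$ has at most $((1+o(1))\lambda e^{-k})^p$ tours.*

*Proof.* We bound the entropy of a uniformly random tour. Cut the positions into blocks of length $\ell=\lceil L^2\rceil$, with a uniformly random offset. Give the blocks independent uniform times in $[0,1]$.

First reveal the first $k$ letters of each block and the edges among them. Then go through the blocks in order of time, each from left to right, revealing each remaining letter with its $k$ edges to the preceding letters. Finally reveal the edges of the couples that cross between blocks. The first and last stages have entropy $O(pL/\ell)=o(p)$.

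An *option* for position $i$ is a vertex $v$ together with $k$ edges joining it to $x_{i-k},\dots,x_{i-1}$. There are at most $\lambda$ options. Call an option *generic* if its edges belong to couples inside $k$ different blocks, none of which contains $i$. If the block of $i$ has time $u$, a generic option avoids all edges revealed so far with probability at most $(1-u)^k$.

A non-generic option is of one of three kinds.

- One of its edges crosses between blocks. Averaged over the offset, this gives $O(\lambda/\ell)$ options per position.
- One of its edges lies in the block of $i$. This gives $O(\ell)$ options per position.
- Two of its edges, $yv$ and $y'v$, lie in the same block. There are $O(p\ell)$ such pairs of edges. Since $yy'$ is realized at most $W$ times, each belongs to $O(1)$ options in total.

The average number of non-generic options is therefore $o(\lambda)$. By Jensen's inequality, the entropy is at most
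$$o(p)+p\int_0^1\log\big(o(\lambda)+\lambda(1-u)^k\big)\,du=p(\log\lambda-k+o(1)).\qquad∎$$

## 4 Gadgets and their embedding

### 4.1 The four gadgets

A *gadget* is a simple graph whose vertices are divided into *roots* and *free* vertices. We use four kinds.

- A **star** has one free vertex, joined to between 1 and $\kappa$ roots.
- A **bridge** is given by the sequence $a_1\dots a_k\,y_1\dots y_m\,b_1\dots b_k$, where $m=k\lceil L\rceil$. Its roots are the $a_i$ and $b_i$.
- A **swapper** with roots $(u;a,b;v)$ has two states. State 0 is $u\,y_1\dots y_{k-1}\,a\,b\,z_1\dots z_{k-1}\,v$. In state 1, the letters $a$ and $b$ are exchanged.
- An **inserter** with root $v$ has state 0 equal to $y_1\dots y_k\,z_1\dots z_k$ and state 1 equal to $y_1\dots y_k\,v\,z_1\dots z_k$.

In the last three cases, the edges of the gadget are those edges of its sequences that have a free end. The two states of a gadget have the same first $k$ and the same last $k$ letters. They differ as follows.

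**(S)** Both states of a swapper realize all its edges and the pair $ab$. State 0 also realizes $ua$ and $bv$, while state 1 realizes $ub$ and $av$.

**(I)** State 0 of an inserter realizes all its edges except the $2k$ edges at $v$. State 1 realizes all except the $k$ edges $y_iz_i$.

**Lemma 4.** *In any gadget, let a set $U$ of free vertices and a set $T$ of roots together span $m\ge1$ edges.*

1. *If $|T|\le1$, then $m\le1+\kappa(|U|+|T|-2)$.*
2. *If $|T|\ge2$, then either $m\le\kappa|U|$, or $|U|\ge L$ and $m\le\kappa|U|+k^2$.*

*Proof.* Both parts are clear for stars.

For part 1, put $s=|U|+|T|$. The bound holds whenever the vertices can be ordered so that each has at most $\kappa$ earlier neighbours. This covers bridges and the case $s\le\kappa+1$. Swappers and inserters are subgraphs of the $(\kappa+1)$-th power of a path on $2\kappa+2$ vertices. For $\kappa+1\le s\le2\kappa+2$, this gives
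$$m\le(\kappa+1)s-\tbinom{\kappa+2}2\le1+\kappa(s-2),$$
where the second inequality uses $\kappa\ge5$.

For part 2, consider first a swapper. Each free vertex is adjacent to three roots. The free vertices span a subgraph of the $(\kappa-2)$-th power of a path, and $|U|\le2\kappa-2\le\binom{\kappa-1}2$ because $\kappa\ge6$. If $|U|\ge\kappa-2$, then $U$ spans at most $(\kappa-2)|U|-\binom{\kappa-1}2\le(\kappa-3)|U|$ edges. The last bound is trivial for smaller $U$. Hence $m\le\kappa|U|$.

Now consider a bridge. If $U$ misses $k$ consecutive free vertices, charge each edge to its end nearer this gap. This gives $m\le k|U|$. Otherwise $|U|\ge L$, and charging each edge to its right end gives $m\le k|U|+k^2$. ∎

### 4.2 Blueprints

**Definition 3 (blueprint).** A *blueprint* is a family of gadgets, built in successive *levels*. The free vertices of each gadget are new, and its roots lie in $V$ or were created at lower levels. The blueprint has *load* $(\Delta,c)$ if:

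- it has at most $n\Delta L^c$ gadgets;
- each vertex of $V$ lies in at most $\Delta L^c$ gadgets;
- each other vertex, and each pair of vertices of $V$, lies in at most $L^c$ gadgets.

An *embedding* in a simple graph $\Gamma$ on $V$ is a map $\varphi$ that fixes $V$ and sends the edges of the blueprint to distinct edges of $\Gamma$.

An embedding need not be injective on vertices.

To *link* a list of sequences, extend each by $k$ new letters on the right and then by $k$ new letters on the left, leaving the two outer ends of the list unchanged. Each new letter is the free vertex of a star, rooted at the existing letters within distance $k$. Then join consecutive sequences by bridges. This takes $2k+1$ levels. The resulting sequence realizes the graphs of the original sequences together with all the new edges.

To *close* one sequence, extend it on both sides in the same way and add a bridge from its end to its beginning. This gives a cyclic sequence.

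**Lemma 5 (embedding).** *For all constants $c,r$ there is $c'$ with the following property. Let $d\le\Delta\le dn^{o(1)}$, let $\Phi$ be thin, and let $\rho\ge\Delta L^{c'}/n$. Any given blueprint with at most $r$ levels and load $(\Delta,c)$ has w.o.p. an embedding in $G_\Phi(\rho)$.*

*Proof.* All exponents of $L$ in this proof depend only on $w,c,r$.

Call two vertices *close* if they lie in a common gadget and are not both in $V$. When a gadget is placed, it *completes* the close pairs that become fully placed. There are $L^{O(1)}$ of these, and they include its edges. We maintain the following invariant.

> Every completed pair is mapped to a pair of distinct vertices outside $\Phi$, and pairs completed by different gadgets have different images.

It follows that $\varphi$ is injective on each gadget and on the set of all edges. It also follows that any pair of $V$ is the image of two roots of only $L^{O(1)}$ gadgets.

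**Schedule.** We treat the levels in order. Let $\Delta_i\ge\Delta L^c$ bound the number of gadgets of level $i$ having a root mapped to any given vertex. Put $\rho_i=\Delta_iL^{c_0}/n$, for a large constant $c_0$.

Colour the gadgets of level $i$ greedily with $L^{O(1)}$ colours, so that free vertices of different gadgets of the same colour are never close. For each colour, run $\lceil L^2\rceil$ rounds, each with a fresh graph $\Gamma\sim G(n,\rho_i)$.

W.o.p. all these graphs have maximum degree at most $2n\rho_i$. Distinct free vertices mapped to $v$ use distinct edges at $v$, so we may take $\Delta_{i+1}=\Delta_iL^{O(1)}$. Thus only $\Delta L^{O(1)}$ close pairs ever have an end mapped to a given vertex. The densities of all rounds sum to $\Delta L^{O(1)}/n$, so for large $c'$ their edges outside $\Phi$ can be coupled to lie in $G_\Phi(\rho)$.

It remains to show that a round places each pending gadget of its colour with probability at least $1/2$. For each such gadget $g$, let $\varphi_g$ map its free vertices independently and uniformly to $V$. For $S\subseteq V$, let $m_g(S)$ count the edges of $g$ with both ends mapped into $S$.

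**Claim 1.** *If $|S|=O(L)$, then $\sum_g\mathbb E\big[\rho_i^{-m_g(S)}\mathbf 1_{m_g(S)\ge1}\big]=o(1)$.*

To see this, let $T$ be the set of roots of $g$ mapped into $S$, and sum over the set $U$ of free vertices mapped into $S$. The event $|U|=u$ has probability at most $(Q/n)^u$, where $Q=O(L^2)$. For $u\ge L$ we have $\rho_i^{-k^2}\le e^{k^2u}$, so the extra term in Lemma 4 is covered by enlarging $Q$. Put $\theta=1/(n\rho_i^\kappa)\le L^{-c_0}$. Lemma 4 gives these bounds.

| Roots in $S$ | Number of gadgets | Contribution of each |
|---|---|---|
| at least 2 | $L^{O(1)}$, independently of $c_0$ | $\sum_{u\ge1}Q^u\theta^u$ |
| 1 | $O(L\Delta_i)$ | $\sum_{u\ge1}Q^u\theta^{u-1}/(n\rho_i)$ |
| 0 | at most $n\Delta_i$ | $\sum_{u\ge2}Q^u\theta^{u-2}/(n^2\rho_i)$ |

Each row contributes $o(1)$ when $c_0$ is large. This proves the claim.

**One round.** Call $\varphi_g$ *valid* if placing $g$ by it preserves the invariant. Say that $\varphi_g$ and $\varphi_{g'}$ *conflict* if they complete pairs with a common image. Since $\Phi$ is thin and few close pairs meet any vertex, $\varphi_g$ is valid with probability $1-o(1)$. For fixed $\varphi_g$, the expected number of conflicts is at most $\Delta L^{O(1)}/n=o(1)$.

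Let $H_g$ be the image of $g$. Averaging over $\varphi_g$ only, define
$$M_g=\mathbb E_{\varphi_g}\big[\rho_i^{-|g|}\,\mathbf 1(\varphi_g\text{ is valid and }H_g\subseteq\Gamma)\big].$$
Then $\mathbb EM_g=1-o(1)$. If $H'_g$ is an independent copy of $H_g$, the variance of $M_g$ is at most the expectation of $\rho_i^{-|H_g\cap H'_g|}$ on the event that both maps are valid and share an edge. By Claim 1, applied to the vertex set of $H_g$, this is $o(1)$. Hence $M_g\ge1/2$ with probability $1-o(1)$.

Every gadget with $M_g\ge1/2$ now chooses, independently and uniformly, a valid map into $\Gamma$. The probability that $g$ is involved in a conflict is at most
$$4\sum_{g'\ne g}\mathbb E\big[\rho_i^{-|H_g\cap H_{g'}|}\,\mathbf 1(\varphi_g,\varphi_{g'}\text{ are valid and conflict})\big].$$
The terms with a shared edge sum to $o(1)$ by Claim 1. The others sum to $o(1)$ by the bound on conflicts. We place all gadgets that have made a choice and have no conflict. ∎

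## 5 Absorbing a divisible remainder

We first recall the lemma of Freedman and Hastings [12], with its proof.

**Lemma 6.** *Every simple graph with $n^{O(1)}$ vertices has cycles $C_1,\dots,C_r$ and edges $f_i\in C_i$ such that $f_i\notin C_j$ for $j>i$, deleting all the $f_i$ leaves a forest, and each edge lies in $O(L^2)$ of the cycles.*

*Proof.* While the graph has a cycle, divide its 2-core into *threads*: cycle components, and maximal paths, possibly closed, whose inner vertices have degree two. A multigraph of minimum degree three has a cycle of logarithmic length, so some cycle consists of $O(L)$ threads. Record this cycle, choose one of its threads uniformly, and delete an edge of that thread. The rest of the thread then lies on no cycle. Each time an edge is recorded, it is therefore recorded for the last time with probability $\Omega(1/L)$. A union bound finishes the proof. ∎

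**Lemma 7 (absorbing sequence).** *Let $X$ be a nonempty graph on $V$ with weights at most $W$ and maximum degree at most $\Delta$. There is a blueprint with $O(1)$ levels and load $(\Delta,O(1))$, and a set $A$ of its edges, such that $A+F$ has a realization for every divisible $F\le X$. These realizations all have the same first $k$ and the same last $k$ letters. The constants depend only on $w$ and $W$.*

*Proof.* We find generators for the divisible graphs, turn them into a family of graphs from which every $F$ can be assembled, and build a two-state device for each member of that family.

**Step 1: generators.** For each vertex $v$, list the pairs $f_1,\dots,f_r$ of positive weight at $v$. Create vertices $v_{f_1},\dots,v_{f_r}$, and a further vertex between each two consecutive ones, forming a path. Each new vertex enters the blueprint through a star rooted at $v$, whose edge we do not use.

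For each $f=uv$, join $u_f$ to $v_f$. These edges and the paths form a graph $X^*$ of maximum degree at most three. The edges of $X^*$, the spokes $vv_f$, and the pairs in the support of $X$ are called *virtual edges*. They serve only for bookkeeping.

The *alternating vector* of an even cycle has entries $+1,-1,\dots$ along the cycle. Our generators are:

- (a) the alternating vectors of the 4-cycles $u\,v\,v_f\,u_f$;
- (b) those of the 4-cycles formed by $v$ and the path from $v_{f_i}$ to $v_{f_{i+1}}$;
- (c) the projections to $X^*$ of the alternating vectors of the cycles given by Lemma 6 in the bipartite double cover of $X^*$;
- (d) $k$ times each cycle given by Lemma 6 in $X^*$.

All generators are divisible.

**Claim 2.** *Every divisible $F\le X$ is congruent modulo $2k$ to an integer combination of the generators.*

Use (a) to cancel the pairs of $X$, and (b) to cancel all spokes at each $v$ except the last. By divisibility at $v$, the last spoke also vanishes modulo $2k$. Reducing modulo $2k$ leaves a divisible multigraph on $X^*$.

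Orient this multigraph so that indegrees equal outdegrees. Reading an arc $u\to v$ as the edge $u^+v^-$ gives a vector on the double cover whose degrees are multiples of $k$. Use the cycles in (c), in order, to cancel their distinguished edges. The remainder is supported on a forest and has the same degrees. Peeling off leaves shows that it equals $kz$ for an integer vector $z$.

The projection of $kz$ is divisible, so the projection of $z$ has even degrees. By the same elimination, it is a sum modulo 2 of the cycles in (d). This proves the claim.

Reduce the entries of each generator to $\{0,\dots,2k-1\}$. Each generator has bounded degree, and each virtual edge occurs in $O(L^2)$ generators.

**Step 2: fake edges.** A *fake edge* for a virtual edge $ab$ is built as follows. Create a path $a\,y\,y'\,b$ using two stars, and close the sequence $yy'$. Take the $2k$-regular graph of this cyclic sequence, remove $yy'$, and add $ay$ and $y'b$. The result has $O(L)$ vertices, with degree 1 at $a$ and $b$ and degree $2k$ elsewhere. Modulo $2k$, it has the degrees of the edge $ab$.

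For each generator $g$, build $2k-1$ *copies*, each consisting of $g(f)$ new fake edges for every virtual edge $f$. Then add fewer than $2k$ fake edges for each $f$, so that their number is a multiple of $2k$. The *pool* of $f$ consists of these fake edges and of the $X(f)$ parallel edges that $X$ has on $f$.

Let $\mathcal F$ consist of all the copies, and of all sums of $2k$ distinct items from a single pool. Its members are divisible and have bounded degree.

Given a divisible $F\le X$, write $F\equiv\sum_gc_g\,g$ with $0\le c_g<2k$, and select $c_g$ copies of each $g$. In the pool of $f$, the unselected fake edges and the $F(f)$ edges of $F$ together number a multiple of $2k$. Splitting them into groups of $2k$ shows that
$$F+(\text{all fake edges})\ \text{ is a sum of distinct members of }\mathcal F.\tag{3}$$

**Step 3: a device for each member.** For $H\in\mathcal F$ we build a set $A_H$ of new edges and a family of two-state sequences. Together these sequences will realize $A_H$ in state 0, and $A_H+H$ in state 1.

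At each vertex $v$ of $H$, attach $\deg_H(v)/2k$ inserters. Colour their edges at the root red. Colour their edges $y_iz_i$, and the edges of $H$, blue. By (I), it remains to realize the red edges in state 0 and the blue edges in state 1.

Every vertex has equal red and blue degrees, so the coloured edges split into alternating closed trails. No red edge is parallel to a blue one, so each trail $v_1\dots v_{2m}$ has $m\ge2$.

For each trail, add a new cycle $t_1\dots t_{2m}$, the edges $v_it_i$, and the chords $t_it_{2m+1-i}$ for $1<i<m$. This takes two levels of stars with at most four roots, with odd $i$ first. Regarding the $v_i$ as formally distinct, we obtain a bipartite quadrangulation of a disc bounded by the trail. Each inner face has four distinct corners.

Colour its vertices black and white, and traverse each inner face clockwise. An inner edge runs from black to white in exactly one of its two faces. Choose the colours so that the boundary edges running from black to white are the red ones. Each face should take its two black-to-white edges in state 0, and its other two edges in state 1. Then each inner edge is taken once in both states, and the boundary switches from red to blue.

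To implement a face $u\,a\,v\,b$ that should take $ua,bv$ in state 0, add a star with centre $z$ joined to the four corners. Add swappers with roots $(u;a,z;v)$ and $(u;z,b;v)$. By (S), they realize their own edges and the four edges at $z$ in both states. In addition they realize $ua,bv$ in state 0 and $ub,av$ in state 1, as required.

Let $A_H$ consist of all edges created in this step for $H$.

**Conclusion.** Link all swappers and inserters into one sequence. This is compatible with both states, because their first and last $k$ letters agree. Let $A$ consist of the fake edges, the sets $A_H$ and the linking edges. Put the devices selected by (3) in state 1 and all others in state 0. The sequence then realizes $A+F$.

There are $O(1)$ levels, and it remains to check the load. There are $O(n\Delta)$ virtual edges, with $O(\Delta)$ at a vertex of $V$ and $O(1)$ at any other vertex. Each pool has $O(L^2)$ items, and each item lies in $L^{O(1)}$ members of $\mathcal F$. A member containing two vertices of $V$ uses the pool of that pair. Finally, the device for $H$, including its links, has $O(|H|)$ gadgets, and each vertex lies in $O(1)$ of them. These facts give load $(\Delta,O(1))$. ∎

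## 6 Covering almost all edges

Embedding an absorbing sequence leaves many unused edges that are no longer random. The next lemma covers such a fixed graph $B$ together with a denser random graph $P$. Its error is much smaller than $B$ itself.

**Lemma 8 (approximate realization).** *For every $c\ge2$, the following holds for all sufficiently large constants $a$. Put $\delta=L^{-c}$ and $\ell=\lceil\delta^{-2}\rceil$. Let $n\rho=\Theta(dL^a)$ and $N=\rho n^2/2k$. Let $\Phi$ be thin, and let $B\subseteq\Phi$ be simple with all degrees in $[b,2b]$, where $b=\Theta(\delta n\rho)$.*

*Then $P\sim G_\Phi(\rho)$ can be coupled with a list $\mathcal P$ of sequences of length $\ell$ so that w.o.p.:*

1. *the graphs of these sequences sum to a subgraph of $B+P$, whose complement in $B+P$ has maximum degree $O(\delta^2n\rho)$;*
2. *each vertex occurs $O(\delta^2n\rho)$ times among their first $k$ and last $k$ letters;*
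3. *given $P$, the list obtained has conditional probability at most $e^{o(N)}(n(\rho/e)^k)^{-N}$.*

*Proof.* We sample the sequences first, and then show that they can be hidden inside a random graph.

**Step 1: random pieces.** A sequence of length $\ell$ has $m_0=k\ell-\binom{k+1}2$ couples. Put
$$\delta_0=\frac{2|B|}{\rho n^2}=\Theta(\delta),\qquad h=\Big\lfloor\frac{\delta_0m_0}{1+\delta_0}\Big\rfloor=\Theta(1/\delta),\qquad m=m_0-h .$$
Call the couples $(4kr,4kr+k)$, for $1\le r\le h$, *slots*. Call the other $m$ couples *ordinary*. For a large constant $C_1$, let
$$M=\lfloor(1-C_1\delta^2)\rho n^2/2m\rfloor .$$
Since $\delta_0-O(1/\ell)\le h/m\le\delta_0$, we have $(1-O(\delta))|B|\le Mh\le(1-\delta^2)|B|$.

Put $\beta(v)=\deg_B(v)/2|B|$ and $\alpha=(2k-1)h/m=O(\delta)$. Define a distribution $\nu$ on $V$ by
$$(1-\alpha)\nu(v)+\alpha\beta(v)=1/n .$$
Then $\beta(v)=\Theta(1/n)$ and $\nu(v)=(1+O(\delta))/n$.

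We form $M$ *pieces* of length $\ell$. Order and orient the edges of $B$ at random, and put the first $Mh$ into the slots. Draw every other letter independently from $\nu$. Use the next edges in the order to form $h$ *spare sets*, each of size $\lfloor\delta^2|B|/h\rfloor$.

Number the ordinary couples $1,\dots,m$. Write $x[i]\in V^2$ for the letters of a piece $x$ at couple $i$, and $\mu_i$ for their law. Exactly $\alpha m$ of these laws equal $\beta\otimes\nu$, as many equal $\nu\otimes\beta$, and the rest equal $\nu\otimes\nu$. Hence
$$\frac1m\sum_i\mu_i(u,v)=\frac1{n^2}-\alpha^2(\beta-\nu)(u)\,(\beta-\nu)(v)=\frac{1+O(\delta^2)}{n^2}.\tag{4}$$
The choice of $\nu$ has cancelled the irregularity of $B$ to first order.

**Step 2: hiding the pieces.** Put $K=\delta^2M$. For each $i$, draw a Poisson$(K)$ number of independent *decoys* from $\mu_i$. The number of decoys equal to a given $f\in V^2$ is Poisson with mean $K\mu_i(f)=\Theta(\delta^4\rho)$, independently for all $i$ and $f$.

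Shuffle these decoys with the $M$ values $x[i]$ to form *list $i$*. Reveal the lengths of all lists. Then reveal the lists in order, one entry at a time.

**Claim 3.** *For each entry of list $i$, there is a $\sigma$-field containing the past, given which the law of the entry is w.o.p. at most $(1+\delta^2)\mu_i$ pointwise.*

Reveal the origin of every entry of list $i$. If the current entry is a decoy, its law is $\mu_i$. Suppose it comes from a piece $x$. Reveal also all other pieces, all decoys of list $i$, and the unordered sets $B_r$ consisting of the $r$-th spare set and the arc in slot $r$ of $x$.

If we ignore the earlier lists, the slots of $x$ are now independent and uniform in the sets $B_r$, and its other letters are independent with law $\nu$. Call this law $Q$, and put $\eta=\delta^5$. W.o.p. each vertex $v$ has indegree and outdegree
$$(1\pm\eta)\beta(v)|B_r|=\Theta(\delta^4n\rho)$$
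in every $B_r$. In particular, the law of $x[i]$ under $Q$ is $(1+O(\eta))\mu_i$.

For $j<i$, let $D_j(f)$ count the entries of list $j$ that equal $f$ and are decoys or come from $x$. These counts are known, and they are the only further information about $x$. By the Poisson formula, the conditional law of $x$ is proportional to $Q(x)\Lambda(x)$, where
$$\Lambda(x)=\prod_{j<i}\frac{D_j(x[j])}{K\mu_j(x[j])}.$$
It suffices to show that w.o.p. $\mathbb E_Q[\Lambda\mid x[i]=f]=1+O(\delta^3)$ for all $f$.

Order the positions as follows: the two positions of couple $i$, those between them, those to the right in increasing order, and those to the left in decreasing order. Each position forms a couple with at most $k$ earlier ones. Write $\Lambda=\prod_s\Lambda_s$, where $\Lambda_s$ collects the factors joining $s$ to earlier positions. The first two positions have no factors.

Fix another position $s$ and the earlier letters within distance $k$ of it. Consider
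$$\sum_vQ(x_s=v\mid\text{earlier letters})\,\Lambda_s.\tag{5}$$
If $s$ completes a slot, the probabilities here are $O(1/(\delta^4n\rho))$ and $\Lambda_s$ has at most $k-1$ factors. Otherwise they are $O(1/n)$ and $\Lambda_s$ has at most $k$ factors. W.o.p. no decoy count exceeds $L$. Since $n\rho^k\ge n\rho^\kappa=\Theta(L^{\kappa a})$, each term of (5) is then
$$O\Big(\frac{L^k}{n(\delta^4\rho)^k}\Big)\le\frac{\eta^2}{L^2}$$
for large $a$.

To estimate (5), fix all pieces and spare sets, and first omit the entries of $x$ from the counts. The terms for different $v$ are then independent functions of the decoys, and their sum has mean 1. Truncating the counts at $L$ changes this mean by $n^{-\omega(1)}$. By Chernoff's bound, the sum is w.o.p. $1\pm\eta/2$. Restoring the entries of $x$ changes at most $k$ terms.

There are polynomially many sums (5), so w.o.p. all of them are $1\pm\eta$. Summing over the letters in reverse order gives $(1\pm\eta)^{\ell-2}=1+O(\delta^3)$. This proves the claim.

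**Step 3: the coupling.** On the exceptional event in Claim 3, replace the conditional law by $\mu_i$, and then average over the additional information. This defines a process that can be coupled to agree w.o.p. with the lists, and whose conditional laws are always at most $(1+\delta^2)\mu_i$.

Generate this process by rejection sampling from independent streams, where stream $i$ consists of independent samples from $\mu_i$. Each sample is accepted with conditional probability $1/(1+\delta^2)$. W.o.p. at most $(1+3\delta^2)M$ samples of each stream are used. They therefore lie w.o.p. in an initial segment whose length is an independent Poisson variable of mean $(1+4\delta^2)M$.

Forgetting orientations, these segments form a Poisson process on pairs. By (4), its intensity is at most $(1+O(\delta^2))2Mm/n^2\le\rho$ when $C_1$ is large. We may thus couple $P$ to contain all its pairs outside $\Phi$. W.o.p. every ordinary couple of every piece now gives a loop, a pair of $\Phi$, or an edge of $P$.

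**Step 4: discarding collisions.** Discard a piece if it repeats a letter, or if one of its ordinary couples gives a pair of $\Phi$ or an edge of an earlier piece. Let $\mathcal P$ list the remaining pieces. Their graphs are edge-disjoint subgraphs of $B+P$.

Before discarding, the number of pieces with a given letter at a given position is w.o.p. within a factor $1\pm\delta^2$ of its mean, which is $\Theta(M/n)=\Theta(\delta^2n\rho)$. This proves part 2. With (4), it also shows that the total degree of $v$ in the pieces is
$$n\rho+\deg_B(v)+O(\delta^2n\rho).$$

Now expose the pieces one by one. At least $\delta^2|B|$ edges of $B$ always remain unused. So, given the earlier pieces and any other letters outside its own slot, a letter takes any given value with probability at most $L^{O(1)}/n$.

Each reason for discarding concerns two positions that do not form a slot. While the degrees obey the bound above, fixing either of these letters leaves $O(n^{1-1/(2\kappa)})$ bad values for the other. For any position $s$, one of the two positions is neither $s$ nor its slot partner. The conditional probability that the next piece contains $v$ and is discarded is therefore at most $L^{O(1)}n^{-1-1/(2\kappa)}$.

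W.o.p. discarding thus removes $o(\delta^2n\rho)$ edges at each vertex. Since $\deg_P(v)\le(1+\delta^2)n\rho$ w.o.p., part 1 follows.

For part 3, note that w.o.p. at least $(1-\delta)M$ pieces remain and $|P|\le(1+\delta)kN$. A fixed list of $M'\ge(1-\delta)M$ pieces has probability at most
$$2^M\big((1+O(\delta))/n\big)^{M'(\ell-2h)}=n^{-N}e^{o(N)},$$
because $M\ell=(1+O(\delta))N$ and $\delta L=o(1)$. A fixed value of $P$ with at most $(1+\delta)kN$ edges has probability at least $(\rho/e)^{kN}e^{-o(N)}$. Dividing gives part 3. ∎

## 7 Proof of Theorem 1

Fix tuples $\sigma,\tau$, and let $\Phi_0$ be the set of pairs inside $\sigma$ or inside $\tau$. Fix the weights on $\Phi_0$ to be $K(\sigma)+K(\tau)+E_0$, with $E_0\ge0$. We prove the theorem conditioned on these weights and on (1). This suffices, because being $w$-Eulerian is a union of polynomially many such events.

We first work without conditioning on (1).

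### 7.1 Splitting the graph

Choose $c\ge1$ so large that Lemma 5 holds with $c'=c-1$, both for the blueprints of Lemma 7 and for blueprints with $2k+1$ levels and load $(\Delta,1)$. For a large constant $a\ge2c$, put
$$\rho_X=n^{-1/\kappa}L^a,\qquad\rho_R=L^c\rho_X,\qquad\delta=L^{-3c},\qquad C=a+4c+1.$$
Choose an integer $t$ and a number $\rho_P\in[L^{4c}\rho_X,\,2L^{4c}\rho_X]$ with
$$t(2\rho_X+\rho_R+\rho_P)=q-\rho_X/2.$$
Then $t\to\infty$ and $t\le n$.

Generate each weight outside $\Phi_0$ as follows. With probability $\rho_X$, put the pair in a graph $Z$ and let its weight be a fair bit. Otherwise draw its weight from the residual law. This is possible because the values 0 and 1 both have probability at least $\rho_X/2$.

On each pair outside $Z\cup\Phi_0$, give the parallel edges *indices* in $\mathbb Z_t$, uniformly subject to having pairwise cyclic distances at least 3. Give them also independent *types* $Y,X,R,P$, with probabilities proportional to $\rho_X,\rho_X,\rho_R,\rho_P$. This defines graphs $Y_j,X_j,R_j,P_j$ for $j=1,\dots,t$, with indices read modulo $t$.

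For each fixed $j$, the graphs
$$Z,\ Y_{j-1},\ Y_j,\ X_j,\ R_j,\ P_j,\ X_{j+1}$$
are simple and disjoint, and different pairs fall into them independently. If we reveal them in this order, each has law $G_\Phi(\rho)$. Here $\Phi$ is the union of $\Phi_0$ and the earlier graphs, which is thin w.o.p., and $\rho$ is $1+O(n^{-\Omega(1)})$ times the nominal density. We use only a union bound over $j$, so no independence between different $j$ is needed.

W.o.p. every set of fewer than $k$ vertices has a common neighbour in $Y_j$. For $1\le j<t$, we may therefore choose a $k$-tuple $\sigma^j$ spanning a clique in $Y_j$, as a function of $Y_j$. Put $\sigma^0=\sigma$ and $\sigma^t=\tau$, and let $Y'_j=Y_j-K(\sigma^j)$. By Lemma 1 and a union bound over the possible tuples, w.o.p. the following holds.

**(D)** For $1\le j<t$, the subgraphs of $Y'_j$ attain every degree vector modulo $2k$ with even sum.

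### 7.2 Building a realization

For each $j$ we perform three steps, each of which succeeds w.o.p.

1. Apply Lemma 7 to $\widehat X_j=X_j+Y_{j-1}+Y_j+Z+E_0$, whose maximum degree is $O(n\rho_X)$. By Lemma 5, the blueprint embeds in a random quarter of $R_j$. So there is an embedding in $R_j$ for which $B_j=R_j-\varphi(A)$ has all degrees between $0.7n\rho_R$ and $1.1n\rho_R$. Choose one by a fixed rule.

2. Apply Lemma 8 to $B_j$ and $P_j$, with $3c$ in place of $c$. Draw a list $\mathcal P_j$ from its conditional law given $P_j$, using fresh randomness.

3. Link $\sigma^{j-1}$, the absorbing sequence, the sequences of $\mathcal P_j$, the uncovered edges of $B_j+P_j$ as sequences of length two, and $\sigma^j$. By Lemma 8, this blueprint has load $(\Delta,1)$ with $\Delta=L^{-2c}n\rho_X\ge d$. The condition on pairs holds because the pieces and uncovered edges are edge-disjoint. Embed it in $X_{j+1}$, and call its image $J_j$.

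For every divisible $F_j\le\widehat X_j$, we obtain a sequence from $\sigma^{j-1}$ to $\sigma^j$ that realizes
$$K(\sigma^{j-1})+K(\sigma^j)+R_j+P_j+J_j+F_j .$$
Concatenate these sequences, overlapping them on the tuples $\sigma^j$. The result runs from $\sigma$ to $\tau$ and realizes $G_0+\sum_jF_j$, where
$$G_0=\sum_{j=0}^tK(\sigma^j)+\sum_{j=1}^t(R_j+P_j+J_j).$$
Taking all $F_j=0$ shows that $G_0$ satisfies (1).

Suppose that $G$ also satisfies (1), so that $G-G_0$ is divisible. Let $Z'$ consist of the pairs of $Z$ whose bit is 1. Put $U_j=X_j-J_{j-1}$, then add $Z'+E_0$ to $U_1$ and $Y_t$ to $U_t$. We have
$$G-G_0=\sum_{j=1}^tU_j+\sum_{j=1}^{t-1}Y'_j .$$
Put $Y'_0=S_0=S_t=0$. For $j=1,\dots,t-1$ in turn, use (D) to choose $S_j\le Y'_j$ so that
$$F_j=U_j+(Y'_{j-1}-S_{j-1})+S_j$$
is divisible. Define $F_t$ by the same formula. The $F_j$ sum to $G-G_0$, so $F_t$ is divisible too. Since $F_j\le\widehat X_j$ for all $j$, we have realized $G$.

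### 7.3 Conditioning on the congruences

Let $\mathcal E$ be the event that all the steps above succeed and that, whatever the bits on $Z$ are,
$$|G|=(1+O(\delta))qn^2/2,\qquad\sum_v\prod_{i=1}^k\pi_{u_iv}\le(1+o(1))nq^k$$
for all distinct $u_1,\dots,u_k$. By Chernoff's bound, $\mathcal E$ holds w.o.p.

The event $\mathcal E$ does not depend on the bits. Condition (1) prescribes the degrees of $Z'$ modulo $2k$, and the prescribed vector has even sum. Lemma 1 therefore gives
$$\Pr(\overline{\mathcal E}\mid(1))\le\frac{2\Pr(\overline{\mathcal E})+\mathbb E\xi}{2-\mathbb E\xi}=n^{-\omega(1)}.$$
This proves realizability. Lemmas 2 and 3 give the upper bound in (2).

### 7.4 Counting the realizations

By Markov's inequality, the conditioned graph satisfies $\Pr(\mathcal E\mid G)\ge1/2$ w.o.p. Fix such a graph $G$. Let $\rho$ and $N$ be the values used in Lemma 8. Then $t\rho=(1+o(1))q$ and $tN=(1+O(\delta))p$.

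Fix lists $\mathcal P_1,\dots,\mathcal P_t$. We bound the probability, given $G$, that $\mathcal E$ holds and these lists are produced.

On $\mathcal E$, all but $O(\delta N)$ edges of $\mathcal P_j$ lie in $P_j$. The exceptions can be specified in $n^{O(\delta p)}=e^{o(p)}$ ways. The other $(1+O(\delta))kp$ edges prescribe indices that must occur on their pairs. The probability that $r$ prescribed indices occur on a pair $f$ is at most
$$\pi_f!\,\frac{t^{\pi_f-r}}{(t-5W)^{\pi_f}},$$
and different pairs are independent. So the indices are suitable with probability at most $e^{o(p)}t^{-kp}\prod_f\pi_f!$.

Given the splitting of $G$, the lists are drawn independently. By part 3 of Lemma 8, the prescribed lists then occur, together with $\mathcal E$, with probability at most $e^{o(p)}(n(\rho/e)^k)^{-p}$. Multiplying the two bounds shows that at least
$$e^{-o(p)}\,\big(n(q/e)^k\big)^p\Big/\prod_f\pi_f!$$
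different tuples of lists arise on $\mathcal E$.

The sequences of each tuple occur as disjoint factors of some realization of $G$. Given that realization, the tuple is determined by at most $p/\ell$ starting positions and indices. Each realization therefore accounts for at most $(pt+1)^{p/\ell}=e^{o(p)}$ tuples. This proves the lower bound in (2), and with it Theorem 1. ∎

## 8 Discussion

For the random graphs of Theorem 1, larger windows behave like windows of size two: degrees and ends decide realizability, and a product formula gives the ambiguity. For unit weights and $w\ge7$, this remains true almost down to the density at which there are too few texts to account for the graphs.

Several questions remain. We have not optimized $C$, and it would be interesting to know whether $e\,n^{-1/(w-1)}$ is the sharp threshold for large $w$. For $3\le w\le6$ our exponents do not match, because our absorbing gadgets are too dense there. The directed variant seems to need a new gadget, since exchanging two adjacent letters reverses the arc between them. Finally, tables from natural language have loops and very uneven weights, and our model does not cover them.
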